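\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Noisy Operator/Block Kaczmarz Algorithms:\\ Consistency and the $\ell^4$ Criterion}
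\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the relaxed Kaczmarz algorithm can recover a vector from noisy stationary measurements. The tasks $X_\gamma$ are the translates of one operator by a unitary representation of a countable group, and each is measured once, with i.i.d.\ noise. We prove that some choice of task order and step sizes always converges to the true vector if and only if $\sum_\gamma\norm{X_\gamma g}^4=\infty$ for every $g\ne0$. When this holds, one pass through the data suffices. When it fails, neither repeated passes nor weighted Tikhonov regularization succeed. For the exponentials in $L^2(\mu)$, the known noiseless criterion, singularity of $\mu$, is the same condition with exponent $2$. Applications include Riesz products, Cantor measures, spheres, and a threshold at dimension $1/2$ for nonincreasing step sizes. We also construct a singular measure for which the algorithm succeeds only if the frequencies are reordered.
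\end{abstract}

\section{Introduction}

A recurring difficulty in online learning is the trade-off between bias and variance. Large steps quickly remove the error of the initial guess, but they also copy the noise of each observation into the model. Small steps keep the noise out, at the risk of never reaching the target. For independently sampled data, the decreasing step sizes of Robbins and Monro \cite{RM} reconcile the two. The Kaczmarz algorithm is a stochastic gradient method for least squares, and its behavior under noise has been studied in detail for randomly drawn rows, both in finite dimensions \cite{Needell} and in Hilbert space \cite{GLZ}.

Much less is known when the measurements form a prescribed infinite list and each is taken only once. The basic example is the list of Fourier moments of a function in $L^2(\mu)$. Without noise, Kwapie\'n and Mycielski \cite{KM} showed that the classical algorithm recovers every function exactly when $\mu$ is singular or is Lebesgue measure. Herr and Weber \cite{HW} used this to construct Fourier series for singular measures. Jeong, Jorgensen, Kwon and Song \cite{JJKS} proved that, for a relaxation parameter $\lambda\in(0,2)\setminus\{1\}$, singularity alone is necessary and sufficient. They also proved a regret bound for noisy data, which recommends a step size of order $k^{-1/2}$ for a run of length $k$.

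A regret bound controls the predictions of the algorithm. It does not say whether the noisy iterates approach the true vector. Camrud, Camrud, Przybylski and Weber \cite{CCPW} raised this stability problem for stationary sequences. They showed that the classical iteration can diverge under square-summable noise, and that Abel summation removes certain kinds of noise, such as noise with a bounded generating function. Independent noise of fixed variance is not of that kind. We give a necessary and sufficient condition for recovery under such noise, in the operator/block setting of \cite{JJKS}. Our results are the following.

\begin{itemize}
\item \textbf{The $\ell^4$ criterion.}
For stationary tasks $X_\gamma$ of any rank, over any countably infinite group, the algorithm can be tuned to converge to the true vector if and only if $\sum_\gamma\norm{X_\gamma g}^4=\infty$ for all $g\neq0$. The same condition governs a single pass, arbitrarily many passes, and weighted Tikhonov regularization (Theorem~\ref{thm:main}).

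\item \textbf{Singularity is not enough.}
For the exponentials, the criterion says that no nonzero $g\mu$ with $g\in L^2(\mu)$ has its convolution square in $L^2$. Singularity characterizes only weak recovery. A Riesz product with coefficients $a_j$ is singular when $\sum a_j^2=\infty$, but it allows recovery in norm exactly when $\sum a_j^4=\infty$. Recovery is possible on a circle in the plane and impossible on a sphere in three dimensions.

\item \textbf{The order of the tasks.}
For increasing frequencies and nonincreasing steps, the critical dimension of $\mu$ is $1/2$. In this order the middle-third Cantor measure therefore needs nonmonotone steps, and we show that these suffice. For another singular measure, every choice of steps fails in the increasing order, while a rearrangement succeeds.
\end{itemize}

The closest statistical work is that of Lev, Peled and Peres \cite{LPP}, who allow arbitrary estimators. They show that a measure on a known null set can be recovered from its noisy Fourier coefficients, and they find a threshold at dimension $1/2$ when the set is unknown. Here $\mu$ is known, and the obstruction comes from the reconstruction methods themselves. Several of our tools are familiar. Lemma~\ref{lem:energy} is an energy inequality of the kind used for the LMS filter \cite{HSK}. The proof of Lemma~\ref{lem:shuffle} uses sampling without replacement as in the analysis of random reshuffling \cite{MKR}. The construction in the Appendix is in the spirit of Lev and Olevskii \cite{LO}.

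\subsection{Organization}
Section~2 sets up the noisy iteration and states the main equivalence theorem, which is proved in Section~3. Section~4 applies it to exponentials on the torus. Section~5 studies the exponentials in their natural order, and Section~6 lists some remaining questions. The Appendix constructs the trigonometric polynomials needed in Section~5.

\section{Consistency of the Kaczmarz Algorithm with Noisy Observations}

Let $\Hcal$ and $\mathcal K$ be separable Hilbert spaces, with inner products linear in the second argument. An unknown vector $w^*\in\Hcal$ is observed through tasks $X_\gamma:\Hcal\to\mathcal K$, indexed by a countably infinite group $\Gamma$:
\[
y_\gamma=X_\gamma w^*+\eta_\gamma,\qquad\gamma\in\Gamma.
\]

\begin{assumption}[Stationary tasks]\label{as:tasks}
We have $X_\gamma=X\pi(\gamma)^*$, where $\pi$ is a unitary representation of $\Gamma$ on $\Hcal$, and $X\neq0$ is a bounded operator with bounded Moore--Penrose pseudoinverse $X^\dagger$.
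\end{assumption}

We write $P=X^\dagger X$ and $P_\gamma=X_\gamma^\dagger X_\gamma=\pi(\gamma)P\pi(\gamma)^*$. These are orthogonal projections, and $\norm{P_\gamma g}$ is comparable to $\norm{X_\gamma g}$, uniformly in $\gamma$ and $g$.

\begin{assumption}[Noise]\label{as:noise}
The $\eta_\gamma$ are i.i.d., with mean zero and finite second moment. Put $\xi_\gamma=X^\dagger\eta_\gamma$, let $\xi$ have their common law, and put $\sigma^2=\E\norm\xi^2$. We assume that $\E|\inner{h,\xi}|^2>0$ for every nonzero $h\in\ran P$.
\end{assumption}

A \emph{schedule} is a deterministic sequence of tasks $\tau(t)\in\Gamma$ and step sizes $\lambda_t\in[0,2]$, for $t=1,2,\dots$. It may be finite or infinite. The Kaczmarz iterates are
\[
w_0=0,\qquad w_t=w_{t-1}+\lambda_tX_{\tau(t)}^\dagger\bigl(y_{\tau(t)}-X_{\tau(t)}w_{t-1}\bigr).
\]
A task may be selected many times, but it carries the same observation each time. A schedule is a \emph{single pass} if $\tau$ is injective.

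\begin{definition}[Consistency]
An infinite schedule is \emph{consistent} if $\E\norm{w_n-w^*}^2\to0$ for every $w^*\in\Hcal$.
\end{definition}

For comparison, let $\Lambda:\Gamma\to[0,\infty)$ have finite support, and put $G_\Lambda=\sum_\gamma\Lambda(\gamma)P_\gamma$. The \emph{weighted Tikhonov estimator} is the minimizer of $\norm w^2+\sum_\gamma\Lambda(\gamma)\norm{X_\gamma^\dagger(y_\gamma-X_\gamma w)}^2$, namely
\[
w^\Lambda=(I+G_\Lambda)^{-1}\sum_\gamma\Lambda(\gamma)X_\gamma^\dagger y_\gamma .
\]

\begin{theorem}[The $\ell^4$ criterion]\label{thm:main}
Under Assumptions~\ref{as:tasks} and~\ref{as:noise}, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Fourth-power divergence:} $\sum_{\gamma\in\Gamma}\norm{X_\gamma g}^4=\infty$ for every nonzero $g\in\Hcal$.
\item \textbf{One pass:} There is a single pass, with $0\le\lambda_t\le1$ and $\sum_t\lambda_t^2<\infty$, such that $w_n\to w^*$ in mean square and almost surely for every $w^*$.
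\item \textbf{Any number of passes:} Some schedule is consistent.
\item \textbf{Tuning to the target:} For every $w^*$, the infimum of $\E\norm{w_n-w^*}^2$ over all $n$ and all single passes of length $n$ is zero.
\item \textbf{Tikhonov regularization:} For every $w^*$, $\inf_\Lambda\E\norm{w^\Lambda-w^*}^2=0$.
\end{enumerate}
The schedule in \textup{(ii)} can be chosen independently of the law of the noise.
\end{theorem}

\begin{remark}[Origin of the exponent]
One expects a single pass to learn the direction $g$ when $\sum_t\lambda_t\norm{P_{\tau(t)}g}^2=\infty$, and to control the noise when $\sum_t\lambda_t^2<\infty$. These two requirements are compatible only if $\sum_\gamma\norm{P_\gamma g}^4=\infty$. This does not prove either implication. The first requirement ignores the order of the projections, which matters by Theorem~\ref{thm:order}. The second ignores the possibility that later steps remove earlier noise. We deal with the first point by shuffling and with the second by stationarity.
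\end{remark}

\section{Proof of the Main Equivalence Theorem}

The implications (ii)$\Rightarrow$(iii) and (ii)$\Rightarrow$(iv) are immediate. We show that (i) implies (ii) and (v), and then that each of (iv), (v) and (iii) implies (i).

\subsection{Preliminaries on the Kaczmarz operators}

For $0\le m\le n$, define the contraction $T_{n,m}$ and the accumulated noise $Z_{n,m}$ by
\[
T_{n,m}=(I-\lambda_nP_{\tau(n)})\cdots(I-\lambda_{m+1}P_{\tau(m+1)}),\qquad
Z_{n,m}=\sum_{m<t\le n}\lambda_tT_{n,t}\,\pi(\tau(t))\xi_{\tau(t)},
\]
with $T_{n,n}=I$. Unrolling the iteration gives
\begin{equation}\label{eq:unroll}
w_n-w^*=T_{n,m}(w_m-w^*)+Z_{n,m}.
\end{equation}
By independence, a single pass and a Tikhonov estimator have the respective errors
\begin{align}
\E\norm{w_n-w^*}^2&=\norm{T_{n,0}w^*}^2+\sum_{t=1}^n\lambda_t^2\,\E\norm{T_{n,t}\pi(\tau(t))\xi}^2,\label{eq:risk}\\
\E\norm{w^\Lambda-w^*}^2&=\norm{(I+G_\Lambda)^{-1}w^*}^2+\sum_\gamma\Lambda(\gamma)^2\,\E\norm{(I+G_\Lambda)^{-1}\pi(\gamma)\xi}^2.\label{eq:ridge}
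\end{align}
We measure the size of a segment of a schedule by
\[
\Lambda_{n,m}(\gamma)=\sum_{m<t\le n,\ \tau(t)=\gamma}\lambda_t,\qquad L_{n,m}=\norm{\Lambda_{n,m}}_{\ell^2(\Gamma)}.
\]
For a single pass, $L_{n,m}^2=\sum_{m<t\le n}\lambda_t^2$.

\begin{lemma}\label{lem:energy}
Let $Q_t$ be orthogonal projections, $u_t\in\ran Q_t$, and $0\le\lambda_t\le1$. If $x_0=0$ and $x_t=(I-\lambda_tQ_t)x_{t-1}+\lambda_tu_t$, then $\norm{x_n}^2\le\sum_{t\le n}\lambda_t\norm{u_t}^2$. In particular, the product $T$ of the operators $I-\lambda_tQ_t$, $t\le n$, taken in any order, satisfies
\begin{equation}\label{eq:move}
\norm{Th-h}^2\le\sum_{t\le n}\lambda_t\norm{Q_th}^2\qquad(h\in\Hcal).
\end{equation}
\end{lemma}

\begin{proof}
By orthogonality and convexity,
\[
\norm{x_t}^2=\norm{(I-Q_t)x_{t-1}}^2+\norm{(1-\lambda_t)Q_tx_{t-1}+\lambda_tu_t}^2\le\norm{x_{t-1}}^2+\lambda_t\norm{u_t}^2 .
\]
For \eqref{eq:move}, relabel the factors and take $u_t=-Q_th$, so that $x_n=Th-h$.
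\end{proof}

\begin{lemma}[Concatenation]\label{lem:concat}
Let $\mathcal C$ be a class of finite single passes containing the empty one. Suppose that, for all $f\in\Hcal$ and $\delta>0$, every pass in $\mathcal C$ can be prolonged within $\mathcal C$ by a nonempty segment whose product $T$ satisfies $\norm{Tf}<\delta$. Then successive prolongations give an infinite pass with $T_{n,m}\to0$ strongly as $n\to\infty$, for every $m$.

If the segments can also be chosen with $\sum\lambda_t^2<\delta$, we can arrange that $\sum_{t\ge1}\lambda_t^2<\infty$. In that case $w_n\to w^*$ in mean square and almost surely, for every $w^*$.
\end{lemma}

\begin{proof}
List pairs $(m_k,f_k)$ with $m_k<k$, so that every pair consisting of a nonnegative integer and a vector from a fixed countable dense set occurs infinitely often. At stage $k$ the current length $n$ is at least $m_k$, and we apply the hypothesis to $f=T_{n,m_k}f_k$ and $\delta=2^{-k}$. All factors are contractions, so $T_{n,m}\to0$ strongly for every $m$.

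Under the second hypothesis, $\sum\lambda_t^2\le1$, and \eqref{eq:risk} tends to zero by dominated convergence. Moreover, $\norm{w_n-w^*}^2+\sigma^2\sum_{t>n}\lambda_t^2$ is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely.
\end{proof}

\subsection{Proof that (i) implies (ii) and (v): duality and shuffling}\label{sec:suff}

The important feature of the next estimate is that it does not involve the norm of $\sum A_i$, which will be very large.

\begin{lemma}[Shuffling]\label{lem:shuffle}
Let $0\le A_i\le I$ for $1\le i\le m$, and put $\bar A=\frac1m\sum_iA_i$ and $s^2=\sum_i\norm{A_i}^2$. For every $f$ there is a permutation $\kappa$ with
\[
\bigl\lVert(I-A_{\kappa(m)})\cdots(I-A_{\kappa(1)})f-(I-\bar A)^mf\bigr\rVert\le5s\norm f .
\]
\end{lemma}

\begin{proof}
Let $\norm f=1$, and choose $\kappa$ uniformly at random. In this proof $\E$ refers to $\kappa$. Put $x_0=f$, $x_k=(I-A_{\kappa(k)})x_{k-1}$, $v_k=(I-\bar A)^kf$ and $d_k=x_k-v_k$. With $A=A_{\kappa(k)}$,
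\[
d_{k-1}-d_k=Ax_{k-1}-\bar Av_{k-1}=Ad_{k-1}+(A-\bar A)v_{k-1}.
\]
Since $A\ge0$ and $\norm{x_{k-1}},\norm{v_{k-1}}\le1$, this gives
\[
\norm{d_k}^2\le\norm{d_{k-1}}^2-2\Re\inner{d_{k-1},(A-\bar A)v_{k-1}}+(\norm A+\norm{\bar A})^2 .
\]
The last term has mean at most $4s^2/m$.

The vectors $z_i=(A_i-\bar A)v_{k-1}$ are deterministic, have sum zero, and satisfy $\sum\norm{z_i}^2\le s^2$. Condition on the first $k-1$ draws, which determine $d_{k-1}$. The conditional mean of $z_{\kappa(k)}$ is the average of the $z_i$ over the $j=m-k+1$ remaining indices. These indices form a uniformly random set of size $j$. Because $\sum_{i\ne i'}\inner{z_i,z_{i'}}\le0$, this average has mean square at most $s^2/(jm)$.

Let $D^2=\max_k\E\norm{d_k}^2$. Summation and the Cauchy--Schwarz inequality yield
\[
D^2\le2Ds\sum_{j=1}^m(jm)^{-1/2}+4s^2\le4Ds+4s^2 .
\]
Hence $D\le5s$, and some permutation has the stated property.
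\end{proof}

Now assume (i). Fix $f\in\Hcal$, $0<\delta<1$, and a finite set $J\subset\Gamma$ of tasks already used.

\medskip
\noindent\textbf{Step 1. An approximation with small coefficients.}
Let $\mathcal L$ be the $\ell^{4/3}$ direct sum of the spaces $\ran P_\gamma$, $\gamma\notin J$. The pairs $(\sum_\gamma a_\gamma,(a_\gamma))$, with $(a_\gamma)$ finitely supported, are dense in $\Hcal\oplus\mathcal L$. Indeed, a functional annihilating them is a pair $(g,(g_\gamma))$ with $\sum\norm{g_\gamma}^4<\infty$ and $g_\gamma=-P_\gamma g$, and it is zero by (i). Approximating $(f,0)$, we obtain finitely many $a_\gamma\in\ran P_\gamma$, $\gamma\notin J$, not all zero, whose sum $a$ satisfies
\[
\norm{f-a}<\delta,\qquad \sum_\gamma\norm{a_\gamma}^{4/3}<\delta^2 .
\]

\noindent\textbf{Step 2. The step sizes.}
Put $\Lambda(\gamma)=\norm{a_\gamma}^{2/3}$ and $G=G_\Lambda$. Then $\norm\Lambda_{\ell^2}<\delta$. By the Cauchy--Schwarz inequality,
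\[
|\inner{h,a}|\le\sum_\gamma\norm{P_\gamma h}\,\norm{a_\gamma}\le\delta\,\inner{h,Gh}^{1/2}\qquad(h\in\Hcal).
\]
Taking $h=\phi(G)u$ with $\norm u=1$, we get $\norm{\phi(G)a}\le\delta\sup\sqrt t\,|\phi(t)|$ for every real continuous $\phi$, where the supremum is over the spectrum of $G$. Let $m$ be the size of the support of $\Lambda$, so that $0\le G\le mI$. The choices $\phi(t)=(1+t)^{-1}$ and $\phi(t)=(1-t/m)^m$ give
\[
\norm{(I+G)^{-1}f}\le2\delta,\qquad\norm{(I-G/m)^mf}\le2\delta .
\]
With $f=w^*$, the first bound makes \eqref{eq:ridge} at most $(4+\sigma^2)\delta^2$. This proves (v).

\medskip
\noindent\textbf{Step 3. The order.}
Apply Lemma~\ref{lem:shuffle} to the $m$ operators $\Lambda(\gamma)P_\gamma$. We obtain a segment that avoids $J$, has $\sum\lambda_t^2<\delta^2$, and whose product satisfies $\norm{Tf}\le(2+5\norm f)\delta$. Lemma~\ref{lem:concat} now gives (ii), with a schedule that does not depend on the noise. \qed

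\begin{remark}\label{rem:subset}
This argument does not use the group law. If the series in (i), restricted to a subset $\Gamma_0$, diverges for every $g\ne0$, then the pass in (ii) can be taken inside $\Gamma_0$.
\end{remark}

\subsection{Proof that (iv) or (v) implies (i): the error floor}

Suppose that (i) fails, and choose a unit vector $g$ with
\[
M:=\Bigl(\sum_\gamma\norm{P_\gamma g}^4\Bigr)^{1/2}<\infty .
\]
If $M=0$, all the estimators are orthogonal to $g$, so (iii), (iv) and (v) fail at $w^*=g$. Otherwise, after replacing $g$ by some $\pi(\gamma)g$, we may assume that $Pg\ne0$. Define
\[
\beta=\bigl(\E|\inner{g,\xi}|^2\bigr)^{1/2}\in(0,\sigma],\qquad\eps=\min\Bigl\{1,\frac{\beta^2}{4\sigma^2M}\Bigr\}.
\]
Call an operator $S$ \emph{mild} if $\norm{S^*\pi(\gamma)g-\pi(\gamma)g}\le\beta/(2\sigma)$ for all $\gamma\in\Gamma$. The mild operators form a convex set.

\begin{lemma}\label{lem:mild}
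The operator $T_{n,m}$ is mild if $L_{n,m}\le\eps$, and $(I+G_\Lambda)^{-1}$ is mild if $\norm\Lambda_{\ell^2}\le\eps$. Every mild $S$ satisfies
\[
\norm{Sg}\ge\tfrac12,\qquad\E\norm{S\pi(\gamma)\xi}^2\ge\tfrac14\beta^2\quad(\gamma\in\Gamma).
\]
\end{lemma}

\begin{proof}
By stationarity, $\norm{P_{\gamma'}\pi(\gamma)g}=\norm{P_{\gamma^{-1}\gamma'}g}$. Hence, if $\norm\Lambda_{\ell^2}\le\eps$,
\begin{equation}\label{eq:cs}
\sum_{\gamma'}\Lambda(\gamma')\norm{P_{\gamma'}\pi(\gamma)g}^2\le\eps M\le\frac{\beta^2}{4\sigma^2}\qquad\text{for every }\gamma .
\end{equation}
The claim for $T_{n,m}$ follows from \eqref{eq:move} applied to $T_{n,m}^*$. The claim for the resolvent follows from $(t/(1+t))^2\le t$.

If $S$ is mild, then $\norm{Sg}\ge|\inner{S^*g,g}|\ge1/2$. Also
\[
\norm{S\pi(\gamma)\xi}\ge|\inner{S^*\pi(\gamma)g,\pi(\gamma)\xi}|\ge|\inner{g,\xi}|-\frac\beta{2\sigma}\norm\xi ,
\]
and Minkowski's inequality gives the last bound.
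\end{proof}

\begin{proposition}[Error floor]\label{prop:floor}
For $w^*=g$, every finite single pass and every weighted Tikhonov estimator has mean square error at least $\frac14\min\{1,\beta^2\eps^2\}$.
\end{proposition}

\begin{proof}
Consider a single pass of length $n$. If $L_{n,0}\le\eps$, the first term of \eqref{eq:risk} is at least $1/4$. Otherwise let $m$ be the largest index with $\sum_{t=m}^n\lambda_t^2>\eps^2$. Then $T_{n,t}$ is mild for $m\le t\le n$, and these indices contribute at least $\beta^2\eps^2/4$ to \eqref{eq:risk}.

Likewise, if $\norm\Lambda_{\ell^2}\le\eps$, the first term of \eqref{eq:ridge} is at least $1/4$. Otherwise put $\theta=\eps/\norm\Lambda_{\ell^2}<1$. The operator $(I+\theta G_\Lambda)^{-1}$ is mild, and the spectral theorem gives $\norm{(I+G_\Lambda)^{-1}h}\ge\theta\norm{(I+\theta G_\Lambda)^{-1}h}$ for all $h$. The sum in \eqref{eq:ridge} is therefore at least $\beta^2\eps^2/4$.
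\end{proof}

Thus (iv) and (v) fail whenever (i) does.

\subsection{Proof that (iii) implies (i): repeated passes}

When tasks are repeated, the contributions of different steps are correlated, and \eqref{eq:risk} no longer applies. Keep $g,M,\beta,\eps$ as above, and suppose that some schedule is consistent.

\medskip
\noindent\textbf{Step 1. The total weights are square-summable.}
For $w^*=0$ we have $w_n=Z_{n,0}$, so $\E\norm{Z_{n,0}}^2\to0$. By \eqref{eq:unroll},
\[
\delta_m:=\sup_{n\ge m}\bigl(\E\norm{Z_{n,m}}^2\bigr)^{1/2}\longrightarrow0 .
\]
Since $\lambda_{m+1}\sigma\le\delta_m$, the steps tend to zero.

Suppose that $L_{n,m}\le\eps$. Grouping the terms of $Z_{n,m}$ by task gives
\[
Z_{n,m}=\sum_\gamma\Lambda_{n,m}(\gamma)\,S_\gamma\pi(\gamma)\xi_\gamma,
\]
where each $S_\gamma$ is a convex combination of the mild operators $T_{n,t}$, $m<t\le n$. The summands are now independent, so Lemma~\ref{lem:mild} gives $\beta L_{n,m}/2\le\delta_m$.

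Fix $m$ with $2\delta_m/\beta\le\eps/2$ and $\sup_{t>m}\lambda_t\le\eps/2$. For this $m$, the bound $L_{n,m}\le\eps$ implies $L_{n,m}\le\eps/2$. Since $L_{m,m}=0$ and $L_{n+1,m}\le L_{n,m}+\lambda_{n+1}$, induction yields
\begin{equation}\label{eq:load}
L_{n,m}\le\eps\qquad\text{for all }n\ge m .
\end{equation}

\noindent\textbf{Step 2. Each observation is eventually forgotten.}
Put
\[
V_{n,\gamma}=\sum_{t\le n,\ \tau(t)=\gamma}\lambda_tT_{n,t}\pi(\gamma),\qquad\text{so that}\qquad Z_{n,0}=\sum_\gamma V_{n,\gamma}\xi_\gamma .
\]
For fixed $\gamma$, we have $\E\norm{V_{n,\gamma}\xi}^2\to0$, and $\sup_n\norm{V_{n,\gamma}}<\infty$ by \eqref{eq:load}. Thus $V_{n,\gamma}h\to0$ whenever $h=\E[\zeta\xi]$ for a square-integrable scalar random variable $\zeta$. Such vectors are dense in $\ran P$: if $u\in\ran P$ is orthogonal to all of them, take $\zeta=\overline{\inner{u,\xi}}$ and use Assumption~\ref{as:noise}. Hence $V_{n,\gamma}P\to0$ strongly.

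\medskip
\noindent\textbf{Step 3. The remaining observations cannot produce $g$.}
Take $w^*=g$. Consistency implies
\[
\E w_n=\sum_\gamma V_{n,\gamma}P\pi(\gamma)^*g\longrightarrow g .
\]
Let $J=\{\tau(1),\dots,\tau(m)\}$. By Step 2, the terms with $\gamma\in J$ tend to zero. The sum $x_n$ of the other terms satisfies $x_m=0$. After time $m$ it follows the recursion of Lemma~\ref{lem:energy}, with $u_t=P_{\tau(t)}g$ if $\tau(t)\notin J$ and $u_t=0$ otherwise. That lemma, \eqref{eq:load} and \eqref{eq:cs} give $\norm{x_n}^2\le1/4$. This contradicts $\norm g=1$ and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Application: Consistency for the Fourier Exponential Functions}

Let $\mu$ be a Borel probability measure on $\T^d=\mathbb R^d/\Z^d$, and let $e_n(x)=e^{2\pi i\,n\cdot x}$. Take $\Hcal=L^2(\mu)$, $\Gamma=\Z^d$, $\pi(n)f=e_nf$ and $Xf=\int f\,d\mu$. Then
\[
X_nf=\inner{e_n,f}=\widehat{f\mu}(n),\qquad P_n=e_ne_n^*,
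\]
and Assumption~\ref{as:noise} describes scalar i.i.d.\ noise with mean zero and variance $\sigma^2\in(0,\infty)$.

\begin{corollary}\label{cor:exp}
A consistent schedule exists if and only if there is no nonzero $g\in L^2(\mu)$ with $(g\mu)*(g\mu)\in L^2(\T^d)$. In particular:
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu*\mu$ is singular, some single pass is consistent.
\item If $\mu*\mu\in L^2(\T^d)$, no schedule is consistent. For $w^*=1$, every finite single pass and every weighted Tikhonov estimator has mean square error at least
\[
\min\Bigl\{\frac14,\ \frac{\sigma^2}{64\sum_n|\widehat\mu(n)|^4}\Bigr\}.
\]
\item If $\mu$ is normalized surface measure on a sphere of radius less than $1/2$, with $d\ge2$, then a consistent schedule exists if and only if $d=2$.
\end{enumerate}
\end{corollary}

\begin{remark}[Small regret does not imply recovery]
For $1/2<s<1$, Salem \cite{Salem} constructed measures on sets of Hausdorff dimension $s$ with $|\widehat\mu(n)|=O(|n|^{-r})$, for any prescribed $r<s/2$. With $r>1/4$, part (b) applies to them. By \cite{JJKS}, their exponentials are $\lambda$-effective for every $\lambda\in(0,2)$, and steps of order $k^{-1/2}$ give average regret at most $\sigma^2+O(k^{-1/2})$. Nevertheless, no choice of steps recovers even the constant function in one pass.
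\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The first statement is Theorem~\ref{thm:main} together with Parseval's identity. For (a), the measure $(g\mu)*(g\mu)$ is absolutely continuous with respect to $\mu*\mu$. If it lies in $L^2$, it is therefore zero, and so $g=0$. For (b), use Proposition~\ref{prop:floor} with $g=1$, $\beta=\sigma$ and $\eps=1/(4M)$.

In (c), the classical bound $|\widehat\mu(n)|=O(|n|^{-(d-1)/2})$ puts $\widehat\mu$ in $\ell^4$ when $d\ge3$. For $d=2$ we use a standard argument; compare \cite{AN}. Poisson summation gives
\[
\sum_{n\in\Z^2}\frac{e^{-\pi|n|^2/R^2}}R\,|\widehat{g\mu}(n)|^2=\iint R\sum_{k\in\Z^2}e^{-\pi R^2|x-y+k|^2}\,\overline{g(x)}g(y)\,d\mu(x)\,d\mu(y).
\]
As $R\to\infty$, the terms with $k\ne0$ are negligible. The term $k=0$ is a positive multiple of an approximate identity on the circle. The right side thus tends to $c\norm g^2$ with $c>0$. The weights on the left tend weakly to zero in $\ell^2(\Z^2)$. Hence $\widehat{g\mu}\in\ell^4$ forces $g=0$.
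\end{proof}

\section{Exponential Systems in the Natural Order}

From now on $d=1$. By the \emph{natural order} we mean $\tau(t)=t$ for $t\ge1$. Starting at another frequency only conjugates the iteration by a unitary operator. A step of size zero skips a frequency.

For $w^*=e_0=1$, formula \eqref{eq:risk} reads $\norm{T_{n,0}e_0}^2+\sigma^2\sum_{t=1}^n\lambda_t^2\norm{T_{n,t}e_t}^2$. The first paragraph of the proof of Proposition~\ref{prop:floor} therefore gives the following test.

\begin{lemma}\label{lem:test}
Let $c,\eps>0$. If a pass of length $n$ in the natural order satisfies $\norm{T_{n,t}e_t}\ge c$ whenever $0\le t\le n$ and $L_{n,t}\le\eps$, then its mean square error for $w^*=1$ is at least $c^2\min\{1,\sigma^2\eps^2\}$.
\end{lemma}

\subsection{Singularity characterizes weak consistency}

By the theorem of F.~and M.~Riesz, $\mu$ is singular exactly when $\sum_{n\ge1}|\widehat{g\mu}(n)|^2=\infty$ for every nonzero $g\in L^2(\mu)$; see also \cite[Proposition~3.1]{BHJ}. Under noise, this condition governs convergence in the weak topology.

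\begin{theorem}\label{thm:weak}
There are steps in the natural order with $\E|\inner{g,w_n-w^*}|^2\to0$ for all $g,w^*\in L^2(\mu)$ if and only if $\mu$ is singular. In that case one can also choose finite-rank projections $\Pi_n$, independent of $w^*$, with $\E\norm{\Pi_nw_n-w^*}^2\to0$.
\end{theorem}

\begin{proof}
Let $\mu$ be singular. By \cite{JJKS}, $(I-\lambda P_n)\cdots(I-\lambda P_0)\to0$ strongly for every $\lambda\in(0,2)$, and by stationarity the same holds from any starting index. Apply the first part of Lemma~\ref{lem:concat}, using the constant step $1/(k+1)$ at stage $k$. Then $\lambda_t\downarrow0$, and $T_{n,m}\to0$ strongly for every $m$. The identities
\[
\norm{T_{n,t}^*g}^2-\norm{T_{n,t-1}^*g}^2=\lambda_t(2-\lambda_t)|\inner{g,T_{n,t}e_t}|^2
\]
telescope. For $n>m\geq1$ they give
\[
\E|\inner{g,Z_{n,0}}|^2=\sigma^2\sum_{t\le n}\lambda_t^2|\inner{g,T_{n,t}e_t}|^2\le\sigma^2\norm g^2\Bigl(\sum_{t\le m}\norm{T_{n,t}e_t}^2+\lambda_m\Bigr).
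\]
Letting $n\to\infty$ and then $m\to\infty$ proves weak consistency. If the finite-rank projections $\Pi_n$ increase to $I$ slowly enough, then $\E\norm{\Pi_nZ_{n,0}}^2\to0$. Together with $T_{n,0}w^*\to0$, this proves the last assertion.

If $\mu$ is not singular, choose $g\ne0$ in $L^2(\mu)$ such that $g\mu$ has a bounded density, and take $w^*=g$. For any steps,
\[
|\inner{g,\E w_n}|=\Bigl|\sum_{t\le n}\lambda_t\inner{g,T_{n,t}e_t}\,\widehat{g\mu}(t)\Bigr|\le\sigma^{-1}\norm{\widehat{g\mu}}_{\ell^2}\bigl(\E|\inner{g,Z_{n,0}}|^2\bigr)^{1/2}.
\]
Weak consistency would make the left side tend to $\norm g^2$ and the right side to zero.
\end{proof}

Thus, for a singular measure that fails the $\ell^4$ criterion, the data do determine $w^*$. Recovering it in norm requires an operation beyond the Kaczmarz and Tikhonov methods, such as the projections $\Pi_n$.

\subsection{Invariant measures and Riesz products}

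\begin{theorem}\label{thm:classes}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu$ is singular and invariant under $x\mapsto bx$ for some integer $b\ge2$, then some schedule in the natural order is consistent.
\item Let $\mu=\prod_j(1+a_j\cos2\pi n_jx)$, where $-1\le a_j\le1$ and the positive integers $n_j$ satisfy $n_{j+1}\ge3n_j$. If $\sum a_j^4=\infty$, some schedule in the natural order is consistent. If $\sum a_j^4<\infty$, no schedule in any order is consistent.
\end{enumerate}
\end{theorem}

For comparison, the Riesz product in (b) is singular if and only if $\sum a_j^2=\infty$ \cite[Chapter~V]{Zygmund}.

\begin{proof}
Call a positive operator $G_0$ \emph{accessible} if, for all $N$ and $\delta>0$, there are finitely supported weights $\Lambda\ge0$ on $\{n>N\}$ with $\norm\Lambda_{\ell^2}<\delta$ and $\norm{G_\Lambda-G_0}_\HS<\delta$. Here $\HS$ denotes the Hilbert--Schmidt norm. The accessible operators form a convex cone.

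\medskip
\noindent\textbf{Step 1. It suffices that the vectors $v$ with $vv^*$ accessible have dense span.}
Given $\Lambda$, let $W$ be the operator with columns $\sqrt{\Lambda(n)}\,e_n$, and let $B$ be the strictly lower triangular part of $W^*W$. Then $G_\Lambda=WW^*$ and $\norm B\le\norm{G_\Lambda}_\HS$. Solving the recursion for the residuals shows that the product in the natural order is $T=I-W(I+B)^{-1}W^*$. Consequently,
\begin{equation}\label{eq:HS}
\norm{T-(I-G_\Lambda)}\le2\norm{G_\Lambda}_\HS^2\qquad\text{if }\norm{G_\Lambda}_\HS\le\tfrac12 .
\end{equation}
Given $f$ and $\delta$, the density assumption provides an accessible operator $G_0=t\sum_{i\le k}v_iv_i^*$ with $\norm{e^{-G_0}f}<\delta$. Take $K$ successive segments, each with $\norm\Lambda_{\ell^2}^2<\delta/K$ and $\norm{G_\Lambda-G_0/K}_\HS<K^{-2}$. By \eqref{eq:HS}, their product tends in norm to $e^{-G_0}$ as $K\to\infty$. Lemma~\ref{lem:concat} now applies.

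\medskip
\noindent\textbf{Step 2. Invariant measures.}
Suppose that $e_n\to v$ weakly along a sequence $n\to+\infty$. Along it, $P_n\to vv^*$ weakly in the Hilbert--Schmidt class. By the Banach--Saks theorem, the arithmetic means of a subsequence converge in norm, so $vv^*$ is accessible.

Let $g$ be orthogonal to all such $v$. Then $\widehat{g\mu}(n)\to0$ as $n\to+\infty$. This property is preserved under multiplication of $g$ by trigonometric polynomials and under limits in $L^1(\mu)$. It therefore holds for $1_E$, where $E=\{g\ne0\}$. The images of $1_E\mu$ under $x\mapsto b^kx$ then converge weakly to $\mu(E)$ times Lebesgue measure. By invariance they are dominated by the singular measure $\mu$. Hence $\mu(E)=0$, and Step 1 proves (a).

\medskip
\noindent\textbf{Step 3. Riesz products.}
We have $\sum_n|\widehat\mu(n)|^4=\prod_j(1+a_j^4/8)$, so Corollary~\ref{cor:exp} settles the case $\sum a_j^4<\infty$. Otherwise put $c_j=a_j^2/4$, and fix $m\in\Z$. Since $\inner{P_n,P_{n'}}_\HS=|\widehat\mu(n-n')|^2$, the operators $P_{m+n_j}-c_jP_m$ are orthogonal and have Hilbert--Schmidt norm at most one. Choose a finite set $J$ of large indices for which $S=\sum_{j\in J}c_j^2$ is large, and put $\Lambda(m+n_j)=c_j/S$ for $j\in J$. Then
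\[
\norm{G_\Lambda-P_m}_\HS^2\le\norm\Lambda_{\ell^2}^2=1/S .
\]
Every $P_m$ is therefore accessible, and Step 1 proves (b).
\end{proof}

\subsection{Nonincreasing step sizes and dimension one half}

\begin{theorem}\label{thm:dim}
Consider the natural order with nonincreasing steps.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu$ is carried by a set of packing dimension less than $1/2$, some such schedule is consistent.
\item If $\mu$ is not carried by any set of Hausdorff dimension at most $1/2$, the mean square error for $w^*=1$ has a positive lower bound, uniform over all such schedules and all times.
\end{enumerate}
\end{theorem}

The middle-third Cantor measure satisfies both (b) and Theorem~\ref{thm:classes}(a). It has a consistent schedule in the natural order, but no nonincreasing one.

\begin{proof}
(a) First let the step be a constant $\lambda\in(0,1)$. Then $T_{n,0}e_0=\sum_{j\le n}c_je_j$, where $c_0=1$ and $c_n=-\lambda\sum_{j<n}\widehat\mu(n-j)c_j$. As in \cite{JJKS}, the generating function is
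\[
C(z)=\sum_{j\ge0}c_jz^j=\frac1{1-\lambda+\lambda F(z)},\qquad F(z)=\sum_{j\ge0}\widehat\mu(j)z^j .
\]
Here $2\Re(1/C)=2-\lambda+\lambda h$, where $h=2\Re F-1$ is the Poisson integral of $\mu$. The numbers $b_n=\norm{T_{n,0}e_0}^2$ satisfy $b_0=1$ and $b_{n-1}-b_n=\frac{2-\lambda}\lambda|c_n|^2$. With integrals denoting means over $|z|=r$, Parseval's identity gives
\begin{equation}\label{eq:abel}
(1-r^2)\sum_{n\ge0}r^{2n}b_n=\frac1\lambda\int\bigl(2\Re C-(2-\lambda)|C|^2\bigr)=\int h|C|^2\le4\int\frac h{(1+\lambda h)^2}.
\end{equation}
For $r=1-1/k$ the left side is at least $b_k/2$, because $b_n$ is nonincreasing.

Choose $s<1/2$ larger than the packing dimension, and take $\lambda=k^{-\alpha}$ with $1/2<\alpha<1-s$. Given $\delta>0$, there is a compact set $E$ of upper box dimension less than $s$ with $\mu(E)>1-\delta$. For fixed $R\geq1$, its $R/k$-neighborhood has length $O(k^{s-1})$. This neighborhood contributes $O(k^{s-1}/\lambda)=o(1)$ to the last integral in \eqref{eq:abel}. By the tail bound for the Poisson kernel, its complement contributes at most $\delta+O(1/R)$. Since $\delta$ and $R$ are arbitrary, the product $T^{(k)}$ of $k$ steps of size $k^{-\alpha}$ satisfies $T^{(k)}e_0\to0$.

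For fixed $m\in\Z$, the shifted product $\pi(m)T^{(k)}\pi(m)^*$ differs from $T^{(k)}$ by at most $2|m|k^{-\alpha}$ in norm. Thus $T^{(k)}e_m\to0$ for all $m$, and $T^{(k)}$ and each of its shifts tend strongly to zero. The sum of the squared steps is $k^{1-2\alpha}\to0$. Apply Lemma~\ref{lem:concat}, increasing $k$ at every stage.

(b) By the characterization of Hausdorff dimension through local dimensions \cite[Chapter~10]{Falconer}, there are $s>1/2$ and a set $E$ with $\mu(E)>0$ such that $\mu(B(x,r))\le Cr^s$ for all $x\in E$ and $r>0$. Put $g=1_E/\sqrt{\mu(E)}$. The measure $g\mu$ has finite $\frac12$-energy, which means that
\[
M:=\sum_{j\ge1}j^{-1/2}|\widehat{g\mu}(j)|^2<\infty
\]
(see \cite[Chapter~3]{Mattila}). Choose $0<\eps\le1$ with $\eps M\le\mu(E)/4$. If $L_{n,t}\le\eps$, monotonicity gives $\lambda_{t+j}\le\eps j^{-1/2}$ for $1\le j\le n-t$. By \eqref{eq:move}, $\norm{T_{n,t}^*(e_tg)-e_tg}^2\le\eps M$, and so
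\[
\norm{T_{n,t}e_t}\ge|\inner{T_{n,t}^*(e_tg),e_t}|\ge\tfrac12\sqrt{\mu(E)} .
\]
Lemma~\ref{lem:test} finishes the proof.
\end{proof}

\subsection{Difference between the natural order and other orders}

Without noise, the natural order works for every singular measure. The next theorem shows that the freedom to reorder cannot be removed from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:order}
There is a singular probability measure $\mu$ on $\T$ for which some single pass through positive frequencies is consistent, while every schedule in the natural order satisfies, for $w^*=1$ and all $n$,
\[
\E\norm{w_n-w^*}^2\ge\tfrac14\min\{1,\sigma^2/256\}.
\]
\end{theorem}

The measure will be a continuous measure plus very light atoms. On each finite range of frequencies, a small function on the atoms cancels most of the moments of the continuous part. No fixed function does this on all ranges, but the iterates can follow a slowly changing one. We need the following polynomials, which are constructed in the Appendix.

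\begin{lemma}\label{lem:block}
For every $\eps>0$ there are trigonometric polynomials $\Phi,p,a$ such that $\Phi\ge0$, $\int_\T\Phi\,dx=1$, $a$ has only positive frequencies, and
\begin{equation}\label{eq:block}
\int_\T|p|\,dx<\eps,\qquad\norm{(\Phi-1-p)^\wedge}_{\ell^4}<\eps,\qquad\norm{\widehat a}_{\ell^{4/3}}<\eps,\qquad\int_\T|1-a|^2\Phi\,dx<\eps .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We first construct the measure and then verify its two properties.

\medskip
\noindent\textbf{Step 1. The measure.}
Put $\delta=1/24$, $R_0=1$ and $N_1=1$. Inductively, take $\Phi_j,p_j,a_j$ from Lemma~\ref{lem:block} with $\eps_j=\delta^24^{-j}/\norm{\widehat R_{j-1}}_{\ell^1}$. Let $D_j\ge1$ bound their degrees, and set
\[
R_j(x)=R_{j-1}(x)\Phi_j(N_jx),\qquad N_{j+1}=10D_jN_j .
\]
Then $\deg R_{j-1}\le N_j/5$, and the frequencies of $R_j-R_{j-1}$ satisfy $4N_j/5\le|n|\le N_{j+1}/5$. The $R_j$ are therefore probability densities, and they converge weakly to a measure $\mu_0$. The same frequency bounds give
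\begin{equation}\label{eq:approx}
\int|1-a_j(N_jx)|^2\,d\mu_0(x)=\int|1-a_j|^2\Phi_j\,dx<\eps_j .
\end{equation}
The sets $W_j=\{n:N_j/2<n\le N_{j+1}/2\}$ partition the positive integers, and $\widehat\mu_0=\widehat R_j-\widehat R_{j-1}$ on $W_j$.

The polynomial $R_{j-1}(x)p_j(N_jx)$ has $L^1$ norm less than $\delta^24^{-j}$. A sufficiently fine Riemann sum replaces it by a finitely supported complex measure $\kappa_j$ with the same Fourier coefficients on $W_j$ and with total variation less than $\delta^24^{-j}$. By \eqref{eq:block} and Young's inequality,
\begin{equation}\label{eq:screen}
\norm{\widehat\mu_0-\widehat\kappa_j}_{\ell^4(W_j)}<\delta^24^{-j}.
\end{equation}
In particular $\widehat\mu_0(n)\to0$, so $\mu_0$ has no atoms. Define
\[
\mu=c\Bigl(\mu_0+\sum_{j\ge1}|\kappa_j|\Bigr),
\]
where $c\le1$ makes $\mu$ a probability measure.

\medskip
\noindent\textbf{Step 2. Some order succeeds.}
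Suppose that $g\in L^2(\mu)$ and $\sum_{n\ge1}|\widehat{g\mu}(n)|^4<\infty$. The means $\frac1N\sum_{n=1}^N\widehat{g\mu}(n)e_n(x)$ tend both to $(g\mu)(\{x\})$ and to zero. Hence $g\mu=cg\mu_0$. For $m\in\Z$, it now follows from \eqref{eq:approx} that
\[
\widehat{g\mu}(m)=\lim_{j\to\infty}\int\overline{e_m(x)a_j(N_jx)}\,g(x)\,d\mu(x)=\lim_{j\to\infty}\sum_{k\ge1}\overline{\widehat a_j(k)}\,\widehat{g\mu}(m+kN_j).
\]
The last limit is zero by H\"older's inequality, since $\norm{\widehat a_j}_{\ell^{4/3}}\to0$. Thus $g=0$. This shows that $\mu$ is singular, and Remark~\ref{rem:subset} gives a consistent single pass through positive frequencies.

\medskip
\noindent\textbf{Step 3. The natural order fails.}
Let $A$ be the set of atoms of $\mu$, so that $\mu(A)\le\delta^2$. Define $h_j$ by $h_j\mu=c\kappa_j$. Then $|h_j|\le1$, and hence $\norm{h_j}\le\delta2^{-j}$ in $L^2(\mu)$. Put $g_0=1$, and $g_n=1-1_A-h_j$ for $n\in W_j$. These bounds and \eqref{eq:screen} give
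\[
\sum_{n\ge1}\norm{g_n-g_{n-1}}\le3\delta=\tfrac18,\qquad\sum_{n\ge1}|\inner{e_n,g_n}|^4\le1 .
\]
Consider any steps with $L_{n,0}\le1/16$. The differences $d_t=T_{t,0}e_0-g_t$ satisfy $d_0=0$ and
\[
d_t=(I-\lambda_tP_t)(d_{t-1}+g_{t-1}-g_t)-\lambda_tP_tg_t .
\]
By linearity we may treat the two forcing terms separately. The increments $g_{t-1}-g_t$ contribute at most $1/8$ to $\norm{d_n}$. By Lemma~\ref{lem:energy}, the terms $\lambda_tP_tg_t$ contribute at most
\[
\Bigl(\sum_{t\le n}\lambda_t|\inner{e_t,g_t}|^2\Bigr)^{1/2}\le L_{n,0}^{1/2}\le\tfrac14 .
\]
Since $\norm{g_n}\ge7/8$, we obtain $\norm{T_{n,0}e_0}\ge1/2$. The steps were arbitrary, so stationarity gives $\norm{T_{n,t}e_t}\ge1/2$ whenever $L_{n,t}\le1/16$. Lemma~\ref{lem:test} completes the proof.
\end{proof}

\section{Conclusion and Future Directions}

For stationary tasks of any rank, one condition on fourth powers decides whether the Kaczmarz algorithm can remove independent noise. Whenever repeated passes or Tikhonov regularization achieve consistency, a single pass with square-summable steps does too. For the exponentials, singularity of the measure is the criterion for weak recovery, while recovery in norm depends on convolution squares. The two criteria differ for Riesz products, Salem measures and spheres.

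\paragraph{Discussion and future work.}
Our schedules are chosen before the data are seen, and our lower bounds concern the iterates themselves. We have not treated data-dependent schedules or averages of the iterates. The schedule in Theorem~\ref{thm:main} comes from a duality argument, and it would be useful to have explicit schedules with rates for particular measures. Finally, Theorem~\ref{thm:order} shows that consistency in the natural order is strictly stronger than the $\ell^4$ criterion. We do not know an intrinsic description of the measures with this stronger property.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{Needell} D. Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT} 50 (2010), 395--403.

\bibitem{GLZ} X. Guo, J. Lin and D.-X. Zhou. Rates of convergence of randomized Kaczmarz algorithms in Hilbert spaces. \emph{Appl. Comput. Harmon. Anal.} 61 (2022).

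\bibitem{KM} S. Kwapie\'n and J. Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. \emph{Studia Math.} 148 (2001), 75--86.

\bibitem{HW} J. E. Herr and E. S. Weber. Fourier series for singular measures. \emph{Axioms} 6 (2017), no.~2, 7.

\bibitem{JJKS} H. Jeong, P. E. T. Jorgensen, H.-K. Kwon and M.-S. Song. Infinite-dimensional operator/block Kaczmarz algorithms: regret bounds and $\lambda$-effectiveness. arXiv:2511.07604, 2025.

\bibitem{CCPW} C. Camrud, E. Camrud, L. Przybylski and E. S. Weber. Stability of the Kaczmarz reconstruction for stationary sequences. arXiv:1906.08367, 2019.

\bibitem{LPP} N. Lev, R. Peled and Y. Peres. Separating signal from noise. \emph{Proc. London Math. Soc.} 110 (2015). arXiv:1312.6843.

\bibitem{HSK} B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.} 44 (1996), 267--280.

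\bibitem{MKR} K. Mishchenko, A. Khaled and P. Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).

\bibitem{LO} N. Lev and A. Olevskii. Wiener's `closure of translates' problem and Piatetski-Shapiro's phenomenon. \emph{Ann. of Math.} 174 (2011), 519--541.

\bibitem{Salem} R. Salem. On singular monotonic functions whose spectrum has a given Hausdorff dimension. \emph{Ark. Mat.} 1 (1951), 353--365.

\bibitem{AN} M. L. Agranovsky and E. K. Narayanan. $L^p$-integrability, supports of Fourier transforms and uniqueness for convolution equations. \emph{J. Fourier Anal. Appl.} 10 (2004), 315--324.

\bibitem{BHJ} C. Berner, J. E. Herr and P. E. T. Jorgensen. Frame properties of effective stationary sequences. arXiv:2611.03358, 2026.

\bibitem{Zygmund} A. Zygmund. \emph{Trigonometric Series}, Vol.~I, 2nd ed. Cambridge University Press, 1959.

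\bibitem{Falconer} K. Falconer. \emph{Techniques in Fractal Geometry}. Wiley, 1997.

\bibitem{Mattila} P. Mattila. \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge University Press, 2015.

\end{thebibliography}
\endgroup

\appendix

\section{The Proof of Lemma~\ref{lem:block}}

We work first on a lattice, then on a finite cyclic group, and finally on the circle. For a finitely supported real function $u$ on a lattice, write $\Ecal(u)=\sum_x(u*u)(x)^2$. If $u$ is even, then $\Ecal(u)=u^{*4}(0)$.

\medskip
\noindent\textbf{Step 1. A measure whose energy is sensitive to small perturbations.}
We claim that for every $\delta>0$ there are finitely supported even functions $\omega,\omega'$ on some lattice, with $\omega$ a probability distribution and $\omega'$ real, such that
\begin{equation}\label{eq:omega}
\omega^{*3}=\Ecal(\omega)\ \text{ on }\operatorname{supp}\omega,\qquad\sum_x|\omega(x)-\omega'(x)|\le\delta,\qquad\Ecal(\omega')\le\delta\,\Ecal(\omega).
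\end{equation}
Let $b_1,\dots,b_d$ be the standard basis of $\Z^d$, and let $\rho$ be uniform on $\{b_i-b_j:i\ne j\}$. Coordinate permutations act transitively on this set, so $\rho^{*3}$ is constant on it. The constant is $\sum_x\rho(x)\rho^{*3}(x)=\Ecal(\rho)$.

At least $d(d-1)(d-2)$ ordered triples from this set have sum $0$. Only $O(d^2)$ have sum $b_1-b_2$. Indeed, the indices $1$ and $2$ occupy at least two of the six positions, and any other index that occurs must occur at least twice. Therefore
\[
K:=\rho^{*3}(0)/\Ecal(\rho)\longrightarrow\infty\qquad(d\to\infty).
\]
Put $t=\log(1+\delta)$, and fix $d$ with $e^{-4Kt}<\delta$. Define
\[
\omega=\rho^{\otimes n},\qquad\omega'=\bigl(\rho-\tfrac tn1_{\{0\}}\bigr)^{\otimes n}.
\]
The first property in \eqref{eq:omega} passes to tensor powers. The second holds because $(1+t/n)^n-1\le\delta$. The third holds for large $n$, because
\[
\Ecal(\omega')/\Ecal(\omega)=\bigl(1-4Kt/n+O(n^{-2})\bigr)^n\longrightarrow e^{-4Kt}.
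\]
For every sufficiently large prime $q$, some homomorphism from the lattice to $\Z_q$ is injective on a box containing the supports of $\omega,\omega'$ and of their convolution squares and cubes. Hence \eqref{eq:omega} also holds on $\Z_q$, with $\Ecal(\omega)$ independent of $q$.

\medskip
\noindent\textbf{Step 2. A product of diluted copies.}
On finite groups, integrals and Fourier coefficients refer to the uniform probability measure. On $\Z_q$ put
\[
S=q\omega,\qquad S'=q\omega',\qquad A_q=\omega^{*3}/\Ecal(\omega),\qquad\theta_q=(q\,\Ecal(\omega))^{-1/3}.
\]
Then $\norm{\widehat S}_{\ell^4}^4=\theta_q^{-3}$, $\norm{\widehat{S'}}_{\ell^4}^4\le\delta\theta_q^{-3}$, $|\widehat S|\le1$ and $\widehat A_q=\theta_q^3\widehat S^{\,3}$. It follows that
\[
A_q=1\ \text{ on }\operatorname{supp}S,\qquad\norm{\widehat A_q}_{\ell^{4/3}}^{4/3}=\theta_q,\qquad\int A_q=\theta_q^3,\qquad\int A_q^2\le\theta_q^3 .
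\]
For $\theta_q\le1$, define $\Phi_q=1+\theta_q(S-1)$ and $\Phi_q'=1+\theta_q(S'-\int S')$. Both have integral one, and $\Phi_q\ge0$. Also
\[
\int|\Phi_q-\Phi_q'|\le2\delta\theta_q,\qquad\norm{\widehat{\Phi_q'}}_{\ell^4}^4\le1+\delta\theta_q .
\]
Under the density $\Phi_q$, the function $A_q$ has mean in $[\theta_q,\theta_q+\theta_q^3]$ and second moment at most $2\theta_q$.

Let $R$ be large, and take $\delta=R^{-2}$. The sum of $q^{-1/3}$ over the primes diverges. We can therefore choose finitely many distinct large primes with $\theta_q\le1/R$ and $R\le\Theta:=\sum_q\theta_q\le2R$. Their product group is a cyclic group $\Z_Q$. On it, put
\[
\Phi=\prod_q\Phi_q,\qquad p=\Phi-\prod_q\Phi_q',\qquad a=\frac1\Theta\sum_qA_q .
\]
The coordinates are independent under both the uniform measure and $\Phi$. The Fourier supports of the $A_q$ meet only at zero, and $0\le\widehat a(0)\le R^{-2}$. Thus
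\begin{align*}
\int|p|&\le e^{4/R}-1,&\norm{(\Phi-1-p)^\wedge}_{\ell^4}^4&\le e^{2/R}-1,\\
\norm{\widehat a}_{\ell^{4/3}}^{4/3}&\le R^{-1/3}+R^{-8/3},&\int|1-a|^2\Phi&\le2/R+R^{-4}.
\end{align*}
All four quantities tend to zero as $R\to\infty$.

\medskip
\noindent\textbf{Step 3. Passage to the circle.}
Regard a function $u$ on $\Z_Q$ as the step function $u(\lfloor Qx\rfloor)$ on $\T$. This preserves integrals. The $n$th Fourier coefficient has modulus $|\widehat u(n\bmod Q)|\,|\operatorname{sinc}(n/Q)|$, where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Since $\sup_x\sum_{m\in\Z}|\operatorname{sinc}(x+m)|^r<\infty$ for $r>1$, the $\ell^4$ and $\ell^{4/3}$ norms grow by at most an absolute factor.

Replace $a$ by a Fej\'er mean of high order. Then replace $\Phi$ and $p$ by Fej\'er means of a common high order. This gives trigonometric polynomials with all the properties in Lemma~\ref{lem:block}, except for the restriction on the frequencies of $a$.

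\medskip
\noindent\textbf{Step 4. Positive frequencies.}
For $n\ge8$ and $s=n^{-1/3}$, put
\[
B(x)=\prod_{j=1}^n(1+2s\cos2\pi3^jx),\qquad\chi=\frac1{ns}\sum_{j=1}^ne_{3^j}.
\]
The functions $e_{3^j}-s$ are orthogonal under the probability density $B$. Therefore
\[
\int|1-\chi|^2B\,dx\le n^{-1/3},\qquad\norm{(B-1)^\wedge}_{\ell^4}^4=(1+2s^4)^n-1\le e^{2n^{-1/3}}-1 .
\]
Fix $n$ large, and take $\Phi,p,a$ from Step 3 with a tolerance $\eps'$. Let $N$ exceed the degrees of $\Phi$, $a$ and $|1-a|^2\Phi$. Replace the three polynomials by
\[
\Phi(x)B(Nx),\qquad p(x)B(Nx),\qquad a(x)\chi(Nx).
\]
The first is a probability density, and the third has only positive frequencies. Suppressing the dilation by $N$, we have
\[
\Phi B-1-pB=(\Phi-1-p)B+(B-1),\qquad1-a\chi=(1-\chi)+\chi(1-a).
\]
The four quantities in \eqref{eq:block} are consequently at most
\[
\eps'\norm B_\infty,\qquad\eps'\norm{\widehat B}_{\ell^1}+\norm{(B-1)^\wedge}_{\ell^4},\qquad\eps'\norm{\widehat\chi}_{\ell^1},\qquad2n^{-1/3}+2\eps'\norm\chi_\infty^2 .
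\]
Choosing first $n$ large and then $\eps'$ small makes each of them less than $\eps$. \qed

\end{document}
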